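\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\hT}{\widehat\Theta}

\title{Certainty-Equivalent Control with Discounted Least Squares:\\ Instability and a Logarithmic Memory Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many adaptive controllers fit a linear model by least squares with forgetting, compute a feedback gain as though the fit were exact, and add probing noise to keep the data informative. We show that this scheme is unstable under Gaussian noise, even when the plant never changes. For every plant with one or two inputs and every constant discount factor, the average cost of the certainty-equivalent linear-quadratic controller tends to infinity with probability one. With $m\ge3$ inputs, the average $m$-th power of the signals diverges. With one input, the conclusion holds for every design rule that stabilizes the fitted model. Sliding windows fail in the same way. We then determine the order of memory that removes the instability. An effective sample size growing like $o(\log t)$ is insufficient, whereas a large multiple of $\log t$, after a stabilizing warm-up, gives with high probability the same average cost as knowing the plant.
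\end{abstract}

\section{Introduction}

Certainty equivalence is the simplest way to control an unknown linear system. The controller estimates the dynamics from past data and applies the feedback that would be right for the estimate. In practice, old data are usually discounted so that the estimate can follow changes in the plant. Discounting is known to cause bursts when the data stop being informative \citep{And85,AF21}, and a standard remedy is to add a probing signal to the input.

The data-driven Riccati controller of \citet{Ran23} combines these ingredients: discounted least squares, the linear-quadratic (LQ) gain of the fitted model, and additive probing. Rantzer bounds its cost under the hypothesis that the estimation error is small \emph{at every time} after some initial period. He presents this as a step toward a stability proof for deterministically bounded disturbances. The corresponding question for the standard stochastic model has, to our knowledge, remained unanswered. With Gaussian disturbances and persistent Gaussian probing, does the loop have finite average cost, at least for discount factors close to one? If it does not, how slowly must the controller forget?

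This paper gives a negative answer to the first question for every plant with one or two inputs and every discount factor. With $m\ge3$ inputs, we prove divergence of the average $m$-th power of the signals. For single-input plants, no other choice of a gain that stabilizes the fitted model can help. For the second question, we show that an effective memory of order $\log t$ is necessary and that this order is sufficient.

\paragraph{Relation to prior work.}
Our starting point is an argument of \citet{Wu26}, who disproved a time-uniform confidence bound used in non-stationary bandits. A discounted estimator keeps receiving fresh noise without accumulating information. Each round therefore offers a new chance of a large error, and counting these chances produces a $\log T$ barrier. Wu's example has constant covariates and no feedback. In a control loop, a large error need not be costly, and the resulting transient supplies data that correct it. Our main new step shows that one probing input and one disturbance can move any controllable fit across the set of unstabilizable models. This turns recurring estimation errors into inputs with a power-law tail. \Cref{Sec:Related} compares the results with the adaptive-control literature.

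\paragraph{Organization.}
\Cref{Sec:Background} defines the controller. \Cref{Sec:Lower} states the instability theorem and the lower bound on memory. \Cref{Sec:Classical} proves a fixed-time error bound and uses it to show that logarithmic memory suffices. \Cref{Sec:Fails} establishes the burst mechanism. \Cref{Sec:Related} discusses scope and earlier work, and the appendix contains the deferred proofs.

\section{Background and the Stability Question}\label{Sec:Background}

\paragraph{The closed loop.}
The state $x_t\in\R^n$ and input $u_t\in\R^m$ satisfy
\[
x_{t+1}=Ax_t+Bu_t+\eta_{t+1},\qquad u_t=K_tx_t+\xi_t,
\]
with $x_0$ deterministic. The disturbances $\eta_t\sim\mathcal N(0,\sigma_\eta^2I_n)$, $t\ge1$, and probing signals $\xi_t\sim\mathcal N(0,\sigma_\xi^2I_m)$, $t\ge0$, are independent, and $\sigma_\eta,\sigma_\xi>0$. Write $\Theta=[A\ B]$, $d=n+m$, $z_t=(x_t,u_t)\in\R^d$ and $\eta_0=0$. Let $\F_t=\sigma(\eta_j,\xi_j:j\le t)$, and let $\G_t=\F_{t-1}\vee\sigma(\eta_t)$ be the information available just before $\xi_t$ is drawn. The gain $K_t$ is $\G_t$-measurable. Conditioning first on $\F_{t-1}$ and then on $\G_t$ shows that, for any gains and all $t\ge1$,
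\begin{equation}\label{Eq:density}
\text{given $\F_{t-1}$, the vector $z_t$ has a density bounded by }(2\pi)^{-d/2}\sigma_\eta^{-n}\sigma_\xi^{-m}.
\end{equation}

\paragraph{Estimation with forgetting.}
The fitted model is
\begin{equation}\label{Eq:estimator}
\hT_t=\Bigl(\sum_{j<t}w_{t,j}\,x_{j+1}z_j^\top\Bigr)V_t^{-1},
\qquad
V_t=\Lambda_t+\sum_{j<t}w_{t,j}\,z_jz_j^\top .
\end{equation}
The regularizers are deterministic and satisfy $0\prec\Lambda_t\preceq\bar\Lambda I_d$. The weights $w_{t,j}\in[0,1]$ are deterministic, nondecreasing in $j$ and nonincreasing in $t$, with
\[
w_{t,t-1}=1,\qquad w_{\min}\triangleq\inf_{t>d}w_{t,t-d-1}>0.
\]
We call $N_t\triangleq\sum_{j<t}w_{t,j}$ the \emph{memory}. Note that $N_{t+1}\le N_t+1$.

Discounting by $\gamma\in(0,1)$ corresponds to $w_{t,j}=\gamma^{t-1-j}$ and has $N_t\le1/(1-\gamma)$. The choice $\Lambda_t=\gamma^t\Lambda_0$ gives the estimator of \citet{Ran23}, and a constant multiple of $I_d$ gives the discounted ridge estimator studied by \citet{Wu26}. Sliding windows of length at least $d+1$ are also covered.

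\paragraph{Certainty equivalence.}
We consider two classes of \emph{admissible gains} for a controllable model $\Theta'=[A'\ B']$.
\begin{itemize}
\item[(S)] Here $m=1$, and every $K$ for which $A'+B'K$ has spectral radius below one is admissible.
\item[(LQ)] Here $m\ge1$, and the only admissible gain is the optimal gain $\kappa(\Theta')$ for the cost $\sum_t(x_t^\top Qx_t+u_t^\top Ru_t)$, where $Q,R\succ0$ are fixed.
\end{itemize}
Throughout, one of the two classes is fixed, and $K_t$ is admissible for $\hT_t$ whenever $t\ge t_0$ and $\hT_t$ is controllable. The time $t_0$ is deterministic. In all other situations the gain is unrestricted.

We use three textbook facts \citep{Kai80,LR95}. First, $\Theta'$ is controllable if and only if $[A'-\lambda I\ \ B']$ has rank $n$ for every $\lambda\in\mathbb C$ (the PBH test). Second, $\kappa$ is stabilizing and continuous on the open set of controllable models. Third, for $m=1$, Ackermann's formula gives
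\[
K=-\mathbf e_n^\top[B'\ A'B'\ \cdots\ (A')^{n-1}B']^{-1}\chi(A'),
\]
where $\chi$ is the characteristic polynomial of $A'+B'K$. A monic polynomial of degree $n$ with roots in the unit disc has bounded coefficients. Hence, in both classes, admissible gains are bounded on compact sets of controllable models.

\paragraph{The question.}
For $r\ge2$, define
\[
J_T^{(r)}\triangleq\frac1T\sum_{t=0}^{T-1}\|z_t\|^r .
\]
The usual stability requirement in stochastic adaptive control is $\sup_TJ_T^{(2)}<\infty$. Since $Q,R\succ0$, this is equivalent to boundedness of the average quadratic cost.

\paragraph{Why stability fails.}
Suppose the signals stay moderate on average. Then $V_t$ is usually of order $N_t$, and noise of size $\sqrt{N_t}$ can move the fit by a constant amount. Such noise has probability at least $e^{-CN_t}$. It can produce a model with an unstable mode that is coupled to the input only with strength $\delta$, and the controller then applies an input of size $1/\delta$. The coupling is a vector in $\R^m$, so making it this small costs a further factor $\delta^m$ in probability. The resulting tail has no $m$-th moment. If $N_t$ is bounded, the loop samples from this tail at a positive rate.

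\paragraph{Correction.}
When $N_t$ is a large multiple of $\log t$, the probabilities of a large error are summable. A union bound then keeps the fit accurate forever with high probability; see \cref{Thm:sufficient}.

\section{Instability and Lower Bounds on the Memory}\label{Sec:Lower}

We begin with bounded memory, where no assumption on the plant is needed, and then let the memory grow. Both results apply to (S) and (LQ), with any warm-up before $t_0$.

\subsection{Bounded memory}

\begin{theorem}[Almost-sure instability]\label{Thm:bounded}
Suppose $\sup_tN_t<\infty$. For every plant $(A,B)$ and every $r\ge\max\{2,m\}$,
\[
\P\Bigl(\lim_{T\to\infty}J_T^{(r)}=\infty\Bigr)=1.
\]
In particular, if $m\le2$, the average quadratic cost tends to infinity almost surely for every constant discount factor $\gamma\in(0,1)$.
\end{theorem}

The theorem includes open-loop stable plants, for which the zero gain has finite cost. The proof is in \cref{App:bounded}. It does not require the closed loop to be recurrent. Instead, we show that a bound on $J_T^{(r)}$ would itself place the loop, at half of the times before $T$, in a compact set from which bursts can start.

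\subsection{Growing memory}

\begin{theorem}[Finite-horizon lower bound]\label{Thm:lower}
Suppose $(A,B)$ is controllable and $N_t\to\infty$. Let $r\ge2$ and $r>m$. For every $M\ge1$ there is $c>0$ such that
\[
\P\bigl(J_T^{(r)}\le M\bigr)\longrightarrow0
\]
along every sequence of horizons $T\to\infty$ satisfying $\max_{t\le T}N_t\le c\log T$.
\end{theorem}

The proof is in \cref{App:lower}. A single input larger than $(MT)^{1/r}$ violates the cost bound. There are of order $T$ opportunities for such an input, each with probability at least of order $T^{-Cc-m/r}$. For small $c$, one of them succeeds.

\begin{corollary}[Nondecreasing memory]\label{Cor:monotone}
Suppose $(A,B)$ is controllable, $N_t$ is nondecreasing, $r\ge2$ and $r>m$. If $\sup_TJ_T^{(r)}<\infty$ with positive probability, then $\liminf_tN_t/\log t>0$.
\end{corollary}

\begin{proof}
\Cref{Thm:bounded} forces $N_t\to\infty$. Choose $M\ge1$ with $\P(\sup_TJ_T^{(r)}\le M)>0$. By \cref{Thm:lower}, the inequality $N_T\le c\log T$ can hold for only finitely many $T$.
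\end{proof}

Taking $m=1$ and $r=2$, every single-input certainty-equivalent design needs logarithmic memory to have finite average cost.

\section{The Classical Fixed-Time Argument}\label{Sec:Classical}

This section shows that the fit is accurate at a given time, provided that the remembered signals are moderate. We then apply this at all times. Below, $c$ and $C$ denote positive constants that may change between occurrences.

\subsection{Accuracy at one time}

The next lemma is a weighted form of the standard small-ball argument for system identification \citep{SMTJR18}. Given finitely many deterministic weights $w_j\in[0,1]$ and a regularizer $0\prec\Lambda\preceq\bar\Lambda I_d$, form $V$ and $\hT$ as in \eqref{Eq:estimator}, and put $N=\sum_jw_j$.

\begin{lemma}\label{Lem:accuracy}
For every $L\ge1$ and $\alpha>0$ there are $c,N_*>0$, independent of the weights and gains, such that the following holds. If $N\ge N_*$, then with probability at least $1-e^{-cN}$,
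\[
\sum_jw_j\|z_j\|^2\le LN
\quad\Longrightarrow\quad
V\succeq cNI_d\ \text{ and }\ \|\hT-\Theta\|\le\alpha .
\]
\end{lemma}

\begin{proof}
For a unit vector $v$ and $j\ge1$, let $I_j$ indicate the event $\{\|z_j\|\le2\sqrt L,\ |v^\top z_j|\le2\varepsilon\}$. By \eqref{Eq:density}, we can choose $\varepsilon>0$ so that $\E[I_j\mid\F_{j-1}]\le1/16$. Then $\E\exp(\sum_jw_jI_j)\le e^{N/8}$, so $\sum_jw_jI_j\le N/4$ except with probability $e^{-N/8}$. Apply this to each point of a finite $\varepsilon/(2\sqrt L)$-net of the unit sphere. Under the premise, the indices with $\|z_j\|>2\sqrt L$ carry weight at most $N/4$. Thus, for every unit $v$, the indices with $|v^\top z_j|\ge\varepsilon$ carry weight at least $N/2-1$. For $N\ge4$ this gives $V\succeq(\varepsilon^2N/4)I_d$.

Next, $\hT-\Theta=(S-\Theta\Lambda)V^{-1}$, where $S=\sum_jw_j\eta_{j+1}z_j^\top$. For each entry $S_{ab}$ and each real $s$, the variable $\exp(sS_{ab}-\frac12s^2\sigma_\eta^2\sum_jw_j^2z_{j,b}^2)$ has mean one. Hence the premise and the event $|S_{ab}|>\beta N$ occur together with probability at most $2\exp(-\beta^2N/(2\sigma_\eta^2L))$. Take $\beta$ small and $N_*$ large, and combine the finitely many exceptional events.
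\end{proof}

\subsection{A valid guarantee for logarithmic memory}

\begin{theorem}[Logarithmic memory suffices]\label{Thm:sufficient}
Consider (LQ) with $(A,B)$ controllable, and let a fixed gain that stabilizes $(A,B)$ be used before $t_0$. There are $C_*,t_*$ such that, if $t_0\ge t_*$ and $N_t\ge C_*\log t$ for all $t\ge t_0$, then with probability at least $1-1/t_0$,
\[
\sup_TJ_T^{(r)}<\infty\ \text{ for all }r\ge2,
\qquad
\frac1T\sum_{t<T}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr)\longrightarrow J_*.
\]
Here $J_*$ is the stationary cost of the controller $u_t=\kappa(\Theta)x_t+\xi_t$, which knows the plant and uses the same probing.
\end{theorem}

\begin{proof}
By continuity of $\kappa$, there are $\alpha>0$, $\rho<1$ and an induced norm in which $A+B\kappa(\Theta')$ has norm at most $\rho$ for all $\|\Theta'-\Theta\|\le\alpha$. We take $\alpha$ small enough that these models are controllable. Put $\zeta_i=\|\eta_i\|+\|\xi_i\|$. If $j_0\ge t_0$ and $\|\hT_i-\Theta\|\le\alpha$ for $j_0\le i\le j$, then iteration and Cauchy--Schwarz give
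\begin{equation}\label{Eq:contraction}
\|z_j\|^2\le C\rho^{j-j_0}\|x_{j_0}\|^2+C\sum_{i=j_0}^j\rho^{j-i}\zeta_i^2 .
\end{equation}
Let $\tau$ be the first $t\ge t_0$ with $\|\hT_t-\Theta\|>\alpha$. The warm-up satisfies a bound of the same form. After enlarging $C$ and $\rho<1$, independently of $t_0$, we may therefore use \eqref{Eq:contraction} with $j_0=0$ for all $j<\tau$. On $\{\tau\ge t\}$ this yields
\[
\sum_{j<t}w_{t,j}\|z_j\|^2\le C+C\sum_{i<t}a_i\zeta_i^2,
\qquad
a_i\triangleq(1-\rho)\sum_{j=i}^{t-1}w_{t,j}\rho^{j-i}.
\]
Here $a_i\in[0,1]$ and $\sum_ia_i\le N_t$. For small $\beta>0$, independence and Jensen's inequality give $\E\exp(\beta\sum_ia_i\zeta_i^2)\le e^{CN_t}$. So, for a suitable constant $L$, the right-hand side above is at most $LN_t$ except with probability $e^{-N_t}$. By \cref{Lem:accuracy}, for every $\alpha'\in(0,\alpha]$ there is $c(\alpha')>0$ such that, once $N_t$ is large,
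\begin{equation}\label{Eq:pointwise}
\P\bigl(\tau\ge t,\ \|\hT_t-\Theta\|>\alpha'\bigr)\le2e^{-c(\alpha')N_t}.
\end{equation}
Choose $C_*=3/c(\alpha)$. Then $\P(\tau<\infty)\le\sum_{t\ge t_0}2t^{-3}\le1/t_0$ for large $t_0$.

On $\{\tau=\infty\}$, \eqref{Eq:contraction}, Jensen's inequality and the strong law bound every $J_T^{(r)}$ almost surely. For each $\alpha'$, the probabilities in \eqref{Eq:pointwise} decay polynomially, so they are summable after division by $t$. By Kronecker's lemma, the times with error above $\alpha'$ have density zero almost surely on this event. Hence $T^{-1}\sum_{t<T}\|K_t-\kappa(\Theta)\|^4\to0$, and Cauchy--Schwarz gives $T^{-1}\sum_{t<T}\|(K_t-\kappa(\Theta))x_t\|^2\to0$.

Finally, run the controller with gain $\kappa(\Theta)$ on the same noise. The difference between the two trajectories is the output of a stable linear system driven by $(K_t-\kappa(\Theta))x_t$. Its average square tends to zero, so the two average costs have the same limit $J_*$.
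\end{proof}

For logarithmic discount schedules, the constant $c$ in \cref{Thm:lower} can be made independent of $M$. Both behaviors then occur within one family of algorithms.

\begin{corollary}[Logarithmic schedules]\label{Cor:threshold}
Consider (LQ) with $(A,B)$ controllable and a fixed stabilizing warm-up gain. Let $r\ge2$ and $r>m$. Take $w_{t,j}=\prod_{i=j+1}^{t-1}\gamma_i$, where $\gamma_i\in(0,1)$ and $\gamma_i=1-1/(h\log i)$ for all large $i$. There are $0<h_1<h_2$ with the following properties.
\begin{enumerate}
\item If $0<h\le h_1$, then for every $t_0$ we have $J_T^{(r)}\to\infty$ in probability, and hence $\sup_TJ_T^{(r)}=\infty$ almost surely.
\item If $h\ge h_2$, then the conclusion of \cref{Thm:sufficient} holds for all large $t_0$.
\end{enumerate}
\end{corollary}

The proof is in \cref{App:threshold}.

\section{Where Certainty Equivalence Fails}\label{Sec:Fails}

We now establish the tail bound behind \cref{Thm:bounded,Thm:lower}. We first identify models near which every admissible gain is large, and then show that a single least-squares update can reach them.

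\subsection{The gain blows up near a critical model}

Call $\Theta^\circ=[A^\circ\ B^\circ]$ \emph{critical} if $A^\circ$ has an algebraically simple real eigenvalue $\mu>1$ whose left eigenvector $v$ satisfies $v^\top B^\circ=0$, while the PBH rank condition holds at every $\lambda\ne\mu$. Since $\mu$ is simple, $\mu$ and $v$ extend smoothly to nearby models $\Theta'$. Define the coupling
\[
g(\Theta')\triangleq(B')^\top v(\Theta')\in\R^m ,
\]
which vanishes at $\Theta^\circ$.

\begin{lemma}\label{Lem:gain}
Let $\Theta^\circ$ be critical and let $v^\top x^\circ\ne0$. There are $c>0$ and a neighborhood of $(\Theta^\circ,x^\circ)$ with the following property. For every $(\Theta',x')$ in it with $g(\Theta')\ne0$, the model $\Theta'$ is controllable, and each of its admissible gains satisfies
\[
\|Kx'\|\ge c/\|g(\Theta')\|.
\]
\end{lemma}

\begin{proof}
Using the spectral projection for $\mu$, choose an invertible matrix $W$, continuous in $\Theta'$ and with first row $v^\top$, such that
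\[
WA'W^{-1}=\begin{bmatrix}\mu&0\\0&A_2\end{bmatrix}\triangleq\widetilde A,
\qquad
WB'=\begin{bmatrix}g^\top\\B_2\end{bmatrix}.
\]
On a small compact neighborhood, $(A_2,B_2)$ is controllable and $\mu$ is not an eigenvalue of $A_2$. Now divide the first state coordinate by $\|g\|$. This leaves $\widetilde A$ unchanged and gives an input matrix $\widetilde B$ whose first row is the unit vector $g^\top/\|g\|$. By the PBH test, the pairs $(\widetilde A,\widetilde B)$ lie in a compact set of controllable pairs.

Let $\widetilde K$ be an admissible gain expressed in the new coordinates. In case (S), it is bounded by Ackermann's formula. In case (LQ), the transformed state-cost matrix is bounded, because returning to the old coordinates multiplies the first coordinate by $\|g\|$. Every unit state can thus be steered to zero in $n$ steps at bounded cost. The optimal cost dominates the cost of the first input, so $\widetilde K$ is again bounded.

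Stability gives $|\det(\mu I-\widetilde A-\widetilde B\widetilde K)|\ge(\mu-1)^n$. The first column of this matrix is $-\widetilde B\widetilde K\mathbf e_1$, and its other columns are bounded. Therefore $\|\widetilde K\mathbf e_1\|\ge c$. Finally,
\[
Kx'=\frac{v^\top x'}{\|g\|}\,\widetilde K\mathbf e_1+O(1).
\]
Shrink the neighborhood so that $|v^\top x'|$ is bounded below and the first term dominates.
\end{proof}

\subsection{One observation can reach a critical model}

A \emph{configuration} is a triple $q=(\Theta_b,V,x)$ in which $\Theta_b=[A_b\ B_b]$ is controllable, $V\succ0$, and $x\ne0$. Configurations form an open set $\Omega$. If the input is $u$ and the next state is $x'$, adding this observation to the least-squares fit produces
\begin{equation}\label{Eq:update}
\Theta'=\Theta_b+\nu k^\top,\qquad
z=(x,u),\qquad \nu=x'-\Theta_bz,\qquad
k=\frac{V^{-1}z}{1+z^\top V^{-1}z}.
\end{equation}

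\begin{proposition}\label{Prop:volume}
For every compact $\mathcal C\subset\Omega$ there are $c,C>0$ with the following property. For each $q\in\mathcal C$ and $y\ge1$, there is a set of pairs $(u,x')$ of norm at most $C$ and of volume at least $cy^{-m}$ on which $\Theta'$ is controllable and all its admissible gains satisfy $\|Kx'\|\ge y$.
\end{proposition}

\begin{proof}
By compactness, it suffices to find constants that work in a neighborhood of a given $q$. For fixed $u$, the map $x'\mapsto\nu$ is a translation, so we may measure volume in the variables $(u,\nu)$. Partition $P=V^{-1}$ and $k=(k_x,k_u)$ into state and input blocks.

\emph{Step 1: creating an uncontrollable unstable mode.}
For $\mu>\max\{1,\|A_b\|\}$, put $\Gamma=(\mu I-A_b)^{-1}B_b$ and consider the equation
\begin{equation}\label{Eq:choose-u}
[\Gamma^\top\ I_m]\,Pz=0
\end{equation}
in the unknown $u$. Its coefficient matrix $\Gamma^\top P_{xu}+P_{uu}$ tends to $P_{uu}\succ0$ as $\mu\to\infty$. For large $\mu$ it therefore has a unique solution $u^\circ$, which converges as $\mu\to\infty$. At this solution, $k_u=-\Gamma^\top k_x\to0$. Setting $v^\top=k_x^\top(\mu I-A_b)^{-1}$ gives
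\begin{equation}\label{Eq:row}
v^\top[\mu I-A_b\ \ {-B_b}]=k^\top .
\end{equation}
Since $x\ne0$, we have $k\ne0$ and hence $v\ne0$. For every $\nu$ in the affine hyperplane $\mathcal H=\{\nu:v^\top\nu=1\}$, equations \eqref{Eq:update} and \eqref{Eq:row} imply
\[
v^\top[A'-\mu I\ \ B']=0,\qquad v^\top x'=1+\mu v^\top x-k^\top z .
\]
The last expression tends to one, because $\mu v-k_x\to0$ and $k_u\to0$. Fix $\mu$ large enough that it is nonzero.

\emph{Step 2: making the model critical.}
Suppose $\tilde v^\top[A'-\lambda I\ \ B']=0$ for some $\lambda\ne\mu$ and nonzero $\tilde v\in\mathbb C^n$. Then
\[
\tilde v^\top[\lambda I-A_b\ \ {-B_b}]=(\tilde v^\top\nu)\,k^\top .
\]
Controllability of $\Theta_b$ forces $\tilde v^\top\nu\ne0$, and we normalize it to one. Thus $\tilde v$ is the unique solution $v_\lambda$ of \eqref{Eq:row} with $\lambda$ in place of $\mu$. This solution does not depend on $\nu$.

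Only finitely many $\lambda$ admit such a solution. Indeed, each is an eigenvalue of $A_b$ or a zero of $k_u^\top+k_x^\top(\lambda I-A_b)^{-1}B_b$. If this rational function vanished identically, its expansion at infinity would give $k_u=0$ and $k_x^\top A_b^iB_b=0$ for all $i\ge0$, hence $k=0$. Moreover, $v_\lambda\ne v$ for $\lambda\ne\mu$. As $\mathcal H$ spans $\R^n$, each condition $v_\lambda^\top\nu=1$ defines a proper, possibly empty, affine subset of $\mathcal H$.

Next,
\[
\det(\lambda I-A')=\det(\lambda I-A_b)\bigl(1-k_x^\top(\lambda I-A_b)^{-1}\nu\bigr).
\]
So $\mu$ is simple unless $v^\top(\mu I-A_b)^{-1}\nu=0$, which defines one more proper affine subset of $\mathcal H$. Choose $\nu^\circ\in\mathcal H$ outside these finitely many subsets. The model obtained from $(u^\circ,\nu^\circ)$ is critical, and \cref{Lem:gain} applies there.

\emph{Step 3: measuring the nearby observations.}
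Regard $g$ as a smooth function of $(q,u,\nu)$. We claim that its derivative in $(u,\nu)$ has rank $m$ at the point just constructed. Keep $q$ and $\mu$ fixed, vary $u$, and set
\[
v(u)^\top=k_x(u)^\top(\mu I-A_b)^{-1},\qquad \nu(u)=\nu^\circ/\bigl(v(u)^\top\nu^\circ\bigr).
\]
Then $v(u)$ is a left eigenvector of $A'$ for $\mu$. Up to a smooth scalar factor equal to one at $u^\circ$,
\[
g=\Gamma^\top k_x+k_u=\frac{[\Gamma^\top\ I_m]Pz}{1+z^\top Pz}.
\]
By \eqref{Eq:choose-u}, the derivative at $u^\circ$ is a positive multiple of the invertible matrix $\Gamma^\top P_{xu}+P_{uu}$. This proves the claim.

Complete $g$ to a local coordinate system for $(u,\nu)$ by adding $n$ linear coordinates, and apply the inverse function theorem with $q$ as a parameter. It gives $c,\delta_0>0$ such that, for all nearby configurations and all $\delta\le\delta_0$, the observations with $0<\|g\|<\delta$ that fall in the neighborhood of \cref{Lem:gain} contain a uniformly bounded set of volume at least $c\delta^m$. Taking $\delta$ to be a small multiple of $1/y$ completes the proof.
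\end{proof}

\subsection{The next input has a power-law tail}

Let $\Theta_t^-$ and $V_t^-$ be given by \eqref{Eq:estimator} at time $t+1$, with the observation $j=t$ left out. Both are $\G_t$-measurable, and $\hT_{t+1}$ is obtained from them by \eqref{Eq:update}.

\begin{corollary}\label{Cor:burst}
Fix a compact $\mathcal C\subset\Omega$ and $L>0$. There is $C$ such that, for all $t\ge t_0$ and $N,y\ge1$,
\[
\P\bigl(\|u_{t+1}\|\ge y\mid\G_t\bigr)\ge e^{-CN}y^{-m}
\]
on the event that $(\Theta_t^-,V_t^-/N,x_t/\sqrt N)\in\mathcal C$ and $\|K_tx_t\|\le L\sqrt N$.
\end{corollary}

\begin{proof}
Dividing $V$ by $N$ and all signals by $\sqrt N$ leaves $\Theta'$ in \eqref{Eq:update} unchanged. On the stated event, the conditional Gaussian density of $(u_t,x_{t+1})/\sqrt N$ is at least $e^{-CN}$ on the bounded set from \cref{Prop:volume}. So $\|K_{t+1}x_{t+1}\|\ge y$ with conditional probability at least $ce^{-CN}y^{-m}$. By symmetry, adding $\xi_{t+1}$ does not decrease the norm with conditional probability at least $1/2$. Absorb the constants into $C$.
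\end{proof}

\section{Related Work and Consequences}\label{Sec:Related}

That a fitted model can lose stabilizability is a familiar obstacle in indirect adaptive control, and algorithms have been modified to avoid it \citep{LZ94,Guo96}. It is also classical that the reciprocal of a Gaussian estimate has no mean \citep{Zam81}. Neither fact determines the long-run cost along a trajectory. The same singular models exist in \cref{Thm:bounded,Thm:sufficient}, and the conclusions are opposite. The memory decides whether the loop keeps returning to them.

\subsection{Scope of the results}

For $m\ge3$, we prove divergence from the $m$-th moment upward and do not decide whether the quadratic cost is finite. The necessary and sufficient memory lengths agree in order, but their constants are not matched. The sufficiency theorem assumes a stabilizing warm-up gain and holds with high probability.

The instability proof uses unbounded noise, and the burst rate it provides decreases exponentially with the memory. A controller with $\gamma$ close to one may therefore behave well for a very long time. Controllers that clip the gain or project the estimate onto a known safe set are outside our definition of certainty equivalence.

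\subsection{Closest earlier results}

\paragraph{\citet{Ran23}.}
Corollary~2 of this work bounds the cost of the discounted LQ controller when $\|\hT_t-\Theta\|$ is small for all $t\ge t_0$. That deterministic statement is unaffected by our results. For a controllable plant with Gaussian disturbances and probing, however, its hypothesis has probability zero for every sufficiently small tolerance. Otherwise \eqref{Eq:contraction} would contradict \cref{Thm:bounded}. For $m\le2$, no other argument can give this controller a finite average cost in the Gaussian model.

\paragraph{\citet{Wu26}.}
This work proves that a discounted scalar Gaussian sum crosses every bounded boundary, and that a union bound over fixed times gives the right order of growth. \Cref{Thm:bounded,Thm:lower,Thm:sufficient} follow the same three-part plan. The ingredients specific to feedback are \cref{Lem:gain}, \cref{Prop:volume}, and the use of a cost bound to locate times at which a burst can start.

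\paragraph{\citet{And85} and \citet{XL19}.}
The bursts studied by Anderson arise from a lack of persistent excitation. Xu and Li show that bounded disturbances can destabilize a least-squares self-tuning regulator. In \cref{Thm:bounded}, probing never stops, the disturbances are independent, and instability has probability one.

\paragraph{\citet{BD14}.}
In macroeconomics, this work derives power-law tails from constant-gain stochastic-gradient learning, through a linear recursion with random coefficients. Our tail comes from a singularity of the control design, and the exponent $m$ in our lower bound is its codimension.

\subsection{Control without forgetting}

For undiscounted least squares, \citet{Kum90} and \citet{GC91} established stability of self-tuning schemes for minimum-phase plants, and \citet{Liu26} studies self-tuning with an unknown input gain. For the LQ problem, \citet{MTR19} and \citet{SF20} show that certainty equivalence with probing achieves regret of order $\sqrt T$, up to logarithmic factors, given an initial stabilizing controller. These methods use data sets that grow in proportion to time. Our results show that, for stability, logarithmic growth is enough, and that with a single input no smaller order is.

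\small
\normalsize

\appendix

\section{Proofs for \cref{Sec:Lower,Sec:Classical}}

Call a time $t$ \emph{calm at level $L$} if $\sum_{j=i}^t\|z_j\|^2\le L(t-i+1)$ for every $0\le i\le t$. Summation by parts shows that, at such a time, all nonnegative nondecreasing weights satisfy
\begin{equation}\label{Eq:calm}
\sum_{j\le t}w_j\|z_j\|^2\le L\sum_{j\le t}w_j .
\end{equation}
At most $L^{-1}\sum_{j<T}\|z_j\|^2$ of the times $t<T$ fail to be calm. This is the one-sided Hardy--Littlewood inequality. To prove it, take the last time that is not calm, remove an interval witnessing this, and repeat to its left. The removed intervals are disjoint, cover all such times, and have averages above $L$. Since $\|z\|^2\le1+\|z\|^r$, it follows for $M\ge1$ that
\begin{equation}\label{Eq:mostcalm}
J_T^{(r)}\le M\quad\Longrightarrow\quad\text{all but at most $T/10$ times $t<T$ are calm at level $20M$.}
\end{equation}

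\subsection{Proof of \cref{Thm:bounded}}\label{App:bounded}

\begin{proof}
Fix an integer $M\ge1$ and use the level $L=20M$. We show that, almost surely, $J_T^{(r)}\le M$ for only finitely many $T$.

\emph{Step 1: degenerate configurations are rare at calm times.}
Let $t\ge d+1$ and abbreviate $w_j=w_{t+1,j}$. Put $V=V_t^-$ and $Y=\sum_{j<t}w_jx_{j+1}z_j^\top$, so that $\Theta_t^-=YV^{-1}$. Both $V$ and $Y$ are polynomials in the recent data $Z=(z_{t-d},\dots,z_t)$ and the $\F_{t-d-1}$-measurable parameter
\[
\pi=\Bigl(\Lambda_{t+1}+\sum_{j\le t-d-1}w_jz_jz_j^\top,\ \ \sum_{j<t-d-1}w_jx_{j+1}z_j^\top,\ \ w_{t-d-1}z_{t-d-1},\ \ (w_j)_{j=t-d}^{t-1}\Bigr).
\]
Suppose $t$ is calm. By \eqref{Eq:calm}, the inequality $w_j\le w_{j+1}$, and boundedness of the memory, $Z$ lies in a fixed ball $\mathcal B$ and $\pi$ lies in a fixed compact set $\Pi$. We may take $\Pi$ so that its first component is always positive semidefinite and its weights lie in $[w_{\min},1]$.

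Let $\Delta(\Theta')$ be the Gram determinant of the rows of the controllability matrix of $\Theta'$. Define the polynomial
\[
f_\pi(Z)=\|x_t\|^2\cdot\det V\cdot\Delta(Y\operatorname{adj}V).
\]
Multiplying a model by a nonzero scalar preserves controllability. Thus $f_\pi(Z)\ne0$ exactly when $(\Theta_t^-,V,x_t)\in\Omega$.

We claim that $f_\pi$ is a nonzero polynomial for every $\pi\in\Pi$. Its first factor is clearly nonzero. For the other two, consider the controllable shift register given by $A_0\mathbf e_1=0$, $A_0\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$, and $B_0=\mathbf e_n\mathbf e_1^\top$. Start it at zero, apply the inputs $\mathbf e_2,\dots,\mathbf e_m,\mathbf e_1$, and then apply zero inputs. Its first $d$ regressors are the standard basis of $\R^d$ in some order. Take $Z$ to be this trajectory multiplied by $a$. Then $V\succ0$, and $YV^{-1}\to[A_0\ B_0]$ as $a\to\infty$. Both remaining factors are nonzero for large $a$. A product of nonzero polynomials is nonzero, which proves the claim.

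It follows that
\[
\sup_{\pi\in\Pi}\operatorname{vol}\{Z\in\mathcal B:|f_\pi(Z)|\le\varepsilon\}\longrightarrow0\qquad\text{as }\varepsilon\to0 .
\]
Indeed, if $\pi_i\to\pi$ and $\varepsilon_i\to0$, the limit superior of the corresponding sets lies in the null set $\{f_\pi=0\}$, and the reverse Fatou lemma applies. By \eqref{Eq:density}, $Z$ has a uniformly bounded density given $\F_{t-d-1}$. We can therefore fix $\varepsilon>0$ such that
\begin{equation}\label{Eq:degenerate}
\P\bigl(t\text{ is calm and }|f_\pi(Z)|\le\varepsilon\mid\F_{t-d-1}\bigr)\le1/10 .
\end{equation}
If $t$ is calm and $|f_\pi(Z)|>\varepsilon$, each of the three factors is bounded above and hence also away from zero. So $(\Theta_t^-,V_t^-,x_t)$ lies in a fixed compact set $\mathcal C\subset\Omega$.

\emph{Step 2: bounded cost creates many opportunities.}
Choose $L'$ with $\P(\|\xi_t\|>L')\le1/10$, and define
\[
\mathcal E_t=\bigl\{(\Theta_t^-,V_t^-,x_t)\in\mathcal C,\ \ \|K_tx_t\|\le\sqrt L+L'\bigr\}\in\G_t .
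\]
This event holds if $t$ is calm, $|f_\pi(Z)|>\varepsilon$ and $\|\xi_t\|\le L'$. Apply the strong law for bounded martingale differences to the events in \eqref{Eq:degenerate}, along each residue class modulo $d+1$. Almost surely, these events have upper frequency at most $1/10$, as do the events $\|\xi_t\|>L'$. By \eqref{Eq:mostcalm}, almost surely, every sufficiently large $T$ with $J_T^{(r)}\le M$ has at least $T/2$ times $t\in[t_0,T-2]$ at which $\mathcal E_t$ holds.

\emph{Step 3: these opportunities violate the cost bound.}
For $D>1$, let $U_t=\min\{\|u_{t+1}\|^r,D\}$. Since $r\ge m$, \cref{Cor:burst} with $N=1$ gives, on $\mathcal E_t$,
\[
\E[U_t\mid\G_t]\ge c\int_1^Ds^{-m/r}\,\mathrm ds\ge c\log D,
\]
where $c$ does not depend on $D$. The variable $U_t$ is bounded and $\G_{t+2}$-measurable. The same strong law, along even and odd times, gives $T^{-1}\sum_{t\le T-2}(U_t-\E[U_t\mid\G_t])\to0$ almost surely. If $J_T^{(r)}\le M$ for infinitely many $T$, then along these horizons
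\[
M\ge\frac1T\sum_{t\le T-2}U_t\ge\frac c2\log D-o(1).
\]
This is impossible once $D>e^{2M/c}$. Intersecting over all integers $M$ proves the theorem.
\end{proof}

\subsection{Proof of \cref{Thm:lower}}\label{App:lower}

Call $t$ \emph{$L$-usable} if
\[
\|z_{t-1}\|^2\le L
\qquad\text{and}\qquad
\sum_{j<t}w_{s,j}\|z_j\|^2\le LN_s\quad\text{for }s=t,\,t+1.
\]
By \eqref{Eq:calm}, this holds whenever $t-1$ is calm at level $L$. In view of \eqref{Eq:mostcalm}, the theorem follows from the next lemma with $L=20M$.

\begin{lemma}\label{Lem:trials}
Under the assumptions of \cref{Thm:lower}, for every $L\ge1$ there is $c_L>0$, independent of the weights, such that for every $M\ge1$,
\[
\P\bigl(J_T^{(r)}\le M\text{ and at least }0.6\,T\text{ times in }[T/10,T-2]\text{ are $L$-usable}\bigr)\longrightarrow0
\]
along horizons with $\max_{t\le T}N_t\le c_L\log T$.
\end{lemma}

\begin{proof}
Choose $\alpha>0$ so that the closed ball of radius $2\alpha$ around $\Theta$ consists of controllable models. Their admissible gains have norm at most some $\bar K$.

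For $s=t,t+1$, form the estimator with weights $w_{s,j}$ and regularizer $\Lambda_s$ from the observations $j\le t-2$ only. Let $\mathcal E_t\in\F_{t-1}$ be the event that $t$ is $L$-usable, both estimators are within $\alpha$ of $\Theta$, and their design matrices lie between $cN_sI_d$ and $CN_sI_d$. The truncated weights sum to at least $N_s-2$. For suitable $c$ and $C$, \cref{Lem:accuracy} at level $2L$ therefore gives
\[
\P(t\text{ is $L$-usable and }\mathcal E_t\text{ fails})\longrightarrow0\qquad\text{as }t\to\infty.
\]
By Markov's inequality, with probability $1-o(1)$ there are at most $T/10$ such times before $T$. It remains to treat the case that $\mathcal E_t$ holds for at least $T/2$ times in $[T/10,T-2]$.

Fix $t$ in this range, let $N=N_{t+1}$, and work on $\mathcal E_t$. The conditional mean $\Theta z_{t-1}$ of $x_t$ is bounded, so
\[
\P\bigl(\sqrt N\le\|x_t\|\le2\sqrt N\mid\F_{t-1}\bigr)\ge e^{-CN}.
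\]
When $x_t$ lies in this shell, adding the observation $(z_{t-1},x_t)$ moves the two estimators by $O(\sqrt N/N_s)$. This is $o(1)$, because $N_t\ge N-1$. The resulting estimators are $\hT_t$ and $\Theta_t^-$, so for large $T$ both lie within $2\alpha$ of $\Theta$. Consequently $\|K_tx_t\|\le2\bar K\sqrt N$, and $(\Theta_t^-,V_t^-/N,x_t/\sqrt N)$ lies in a compact subset of $\Omega$ that depends on $L$ but not on $M$, $t$ or the weights.

Apply \cref{Cor:burst} with $y=(2MT)^{1/r}$. For a constant $C_L$, we obtain on $\mathcal E_t$
\[
\P\bigl(\|u_{t+1}\|^r\ge2MT\mid\F_{t-1}\bigr)\ge e^{-C_LN}(2MT)^{-m/r}\ge p_T,
\qquad
p_T\triangleq(2M)^{-m/r}T^{-C_Lc_L-m/r}.
\]
Choose $c_L>0$ with $C_Lc_L<1-m/r$, so that $Tp_T\to\infty$. Regard each occurrence of $\mathcal E_t$ as a trial, which succeeds if $\|u_{t+1}\|^r\ge2MT$. Its outcome is $\F_{t+1}$-measurable. Within either parity class, successive conditioning bounds the probability of at least $T/4$ trials with no success by $(1-p_T)^{T/4}$. One of the two classes contains that many trials, and any success gives $J_T^{(r)}>M$. The remaining probability is thus at most $2(1-p_T)^{T/4}\to0$.
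\end{proof}

\subsection{Proof of \cref{Cor:threshold}}\label{App:threshold}

\begin{proof}
The recursion $N_{t+1}=\gamma_tN_t+1$ gives $N_t\sim h\log t$, so the second part follows from \cref{Thm:sufficient}. For the first part, we show that $J_T^{(r)}\le M$ makes most times usable at a level that does not depend on $M$ or $h$.

Put $H=h\log T$ and $L=20M$. For large $T$, we have $w_{j,i}\le e^{-(j-1-i)/H}$ for all $i<j\le T$, and $N_j\ge H/2$ for $T/20\le j\le T$. Choose $b\ge1$ with $Le^{1-b}(b+3)\le1$. Let $t\in[T/10,T-2]$, and suppose that $t-1$ is calm at level $L$.

For $t-2bH\le j<t$, apply \eqref{Eq:calm} to the weights $\min\{1,e^{-(j-1-i)/H}\}$, $i\le t-1$. This gives
\[
\sum_{i<j}w_{j,i}\|z_i\|^2\le L(2b+2)H\le L(4b+4)N_j .
\]
Let $\alpha$ be as in \eqref{Eq:contraction}. By \cref{Lem:accuracy} and a union bound, the probability that $t-1$ is calm and one of these $\hT_j$ has error above $\alpha$ is at most $2bHe^{-cH}=o(1)$. Thus only $o(T)$ times $t$ are affected, in probability.

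At every other such time, apply \eqref{Eq:contraction} with $j_0=\lceil t-2bH\rceil$. Calmness gives $\|x_{j_0}\|^2\le2bHL$. For large $T$, it follows that
\[
\|z_j\|^2\le X_j\triangleq1+C\sum_{i\le j}\rho^{j-i}\zeta_i^2
\qquad\text{for }t-bH\le j<t,
\]
where $C$ and $\rho$ do not depend on $M$ or $h$. For the older observations, apply \eqref{Eq:calm} to the weights $\min\{e^{1-b},e^{-(t-1-j)/H}\}$. For $s=t,t+1$, this gives
\[
\sum_{j<t-bH}w_{s,j}\|z_j\|^2\le Le^{1-b}(b+3)H\le2N_s .
\]

By the strong law, $T^{-1}\sum_{j<T}X_j$ is eventually below a deterministic constant $C_0$, independent of $M$ and $h$. The maximal inequality then shows that, at all but $T/10$ times, every backward average of $(X_j)$ is at most $10C_0$. When $t-1$ is also such a time, the last two displays show that $t$ is $L_*$-usable, where $L_*=10C_0+2$.

We have discarded $T/10$ early times, $T/10$ times by \eqref{Eq:mostcalm}, $T/10$ times for $(X_j)$, and $o(T)$ others. With probability $1-o(1)$, the inequality $J_T^{(r)}\le M$ therefore implies that at least $0.6\,T$ times in $[T/10,T-2]$ are $L_*$-usable. Set $h_1=c_{L_*}/2$. For $h\le h_1$, \cref{Lem:trials} gives $\P(J_T^{(r)}\le M)\to0$ for every $M$.
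\end{proof}

\end{document}
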